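# A Valid Lipschitz Constraint Lowers the Asymptotic Squared Error of Isotonic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract** The pool adjacent violators (PAV) algorithm computes the nondecreasing least squares fit to ordered data. The LPAV algorithm of Yeganova and Wilbur also bounds the slope by a constant $\lambda$, in the expectation that the fit will be closer to the function that generated the data. The two fits have the same worst-case rate, and a valid constraint can make least squares worse, so the question turns on the exact risk constants.

We answer it for a fixed nondecreasing $\lambda$-Lipschitz function $f$, a regular design, and independent errors with continuous positive variance and uniformly integrable squares. The limiting normalized mean squared error increases strictly with $\lambda$, and PAV ($\lambda=\infty$) is the worst member of the family. This holds at every interior point where $f'>0$, and on average over the design whenever $f$ is not constant. The relative gain at $x$ has exact order $\sqrt{f'(x)/\lambda}$ and exceeds 48% when $\lambda=2f'(x)$. A hold-out choice of $\lambda$ retains the average gain. For equally spaced points and Gaussian errors, the maximal risk of LPAV over the class is asymptotically at most 0.82 times that of PAV. A weighted five-point example shows that the comparison can fail at a fixed sample size.

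**Keywords** Isotonic regression · Lipschitz constraint · PAV algorithm · Asymptotic risk · Chernoff's distribution

## 1 Introduction

A regression function known to be nondecreasing can be estimated by least squares without a parametric model. The PAV algorithm [1] computes this estimate, which is a step function even when the truth is continuous. Yeganova and Wilbur [2] therefore added an upper bound $\lambda$ on the slope and gave the LPAV algorithm for the resulting problem. Their motivation was the assertion that the new fit can approximate the true function better than PAV does. Their theorems concern only its computation. LPAV has since become a component of algorithms for single index models [3], and the fit can be computed in time $O(N\log N)$ [4].

Much is known about the accuracy of PAV. At a point of positive slope its error has order $N^{-1/3}$ and follows Chernoff's distribution in the limit [5, 6], and its risk constants are known [7, 8]. For Lipschitz least squares, Schmidt-Hieber and Zamolodtchikov [9] found local rates of convergence, and Wang [10] found sharp worst-case rates in every dimension. In dimension one the worst-case rate is that of PAV, so these results do not decide which fit is better. Smoothed isotonic estimators can converge faster, but under additional smoothness assumptions [11].

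Nor does the answer follow from the fact that LPAV searches a smaller set. Al-Ghattas [12] showed that tightening a convex constraint can increase the risk of least squares, both at a given signal and in the worst case, although the truth remains feasible. We shall see that this happens to LPAV itself in a small sample.

In this paper, we prove that the assertion in [2] is correct in large samples, for every nonconstant nondecreasing Lipschitz function and every valid bound, however loose. Under the conditions on design and noise stated in Section 2, at each interior point with $f'(x)>0$,
$$
\frac{\text{mean squared error of LPAV at }x}{\text{mean squared error of PAV at }x}\longrightarrow r\!\left(\frac{f'(x)}{\lambda}\right).
$$
Here $r$ is a universal, strictly decreasing function, and $c\sqrt q\le 1-r(q)\le C\sqrt q$ for absolute constants $c,C>0$. The gain thus disappears slowly as the bound is relaxed. A bound ten times the local slope still removes 13% of the mean squared error.

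The proof passes to a stationary problem driven by Brownian motion. Its solution minimizes an energy that is visibly monotone in the constraints. A scaling argument then shows that the risk is exactly two thirds of this energy.

Several ingredients have antecedents. The description of the fit by forces in equilibrium comes from [2]. Identifying a limit through tightness and the uniqueness of its optimality conditions is the method of Groeneboom, Jongbloed and Wellner [13]. For PAV, our energy identity is a counterpart of the relation between Chernoff's variance and the expected maximum of Brownian motion with parabolic drift, proved by Groeneboom [14] and Janson [15].

Section 2 states the model and bounds the local error. Section 3 derives the limit problem. Section 4 proves the energy identity and measures the gain. Section 5 gives the main comparison, the worst-case bound, the choice of $\lambda$, and the small-sample example. Some remarks close the paper.

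## 2 Pool Adjacent Violators and the Lipschitz Condition

We observe $p_i=f(s_i)+\varepsilon_i$ at points $0\le s_1<\dots<s_N\le1$. The points and errors may depend on $N$. We assume the following.

- **(A1)** The function $f$ is fixed and nondecreasing on $[0,1]$, with smallest Lipschitz constant $L<\infty$.
- **(A2)** There is a distribution function $G$ with a continuous positive density $g$ on $[0,1]$ such that $\delta_N=\max_i|G(s_i)-i/N|=o(N^{-1/3})$.
- **(A3)** The errors are independent, with mean zero and variances $\sigma^2(s_i)$, where $\sigma$ is continuous and positive on $[0,1]$. Their squares are uniformly integrable.

Condition (A2) holds almost surely for an independent sample from $G$, and the results then apply conditionally on the design. Condition (A3) includes binary labels with success probability $0<f<1$, which is the case of converting scores into probabilities.

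For $\lambda\in(0,\infty]$, let $y=y^\lambda$ solve
$$
\min\sum_{i=1}^N(p_i-y_i)^2,\qquad\text{s.t.}\quad 0\le y_{i+1}-y_i\le\lambda(s_{i+1}-s_i),\quad 1\le i<N. \tag{1}
$$
This is the LPAV fit for finite $\lambda$ and the PAV fit for $\lambda=\infty$. Unless stated otherwise, $\lambda\ge L$. Let $\hat f_\lambda$ be obtained from $y$ by any nondecreasing interpolation rule, with constant extension beyond $s_1$ and $s_N$. Write
$$
e_i=y_i-f(s_i),\qquad R_N(\lambda)=\frac1N\sum_{i=1}^NE\,e_i^2 .
$$
The letter $C$ denotes constants that do not depend on $N$.

The sum $\zeta_k=\sum_{i\le k}(y_i-p_i)$ is the force across the junction $[k,k+1]$. Shifting all of $y$ shows that $\zeta_N=0=\zeta_0$. Shifting $y_1,\dots,y_k$ gives
$$
\zeta_k<0\ \Rightarrow\ y_{k+1}=y_k,\qquad \zeta_k>0\ \Rightarrow\ y_{k+1}-y_k=\lambda(s_{k+1}-s_k). \tag{2}
$$
In particular, $\zeta_k\le0$ when $\lambda=\infty$.

**Lemma 2.1** *Assume (A1)–(A3). Let $d_i=\min(i,N+1-i)$, $1\le m\le d_i$, and $\bar\sigma=\max\sigma$. Let $\omega$ be the increment over $[s_{i-m+1},s_{i+m-1}]$ either of $f(s)$ or, when $\lambda<\infty$, of $\lambda s-f(s)$. Then*
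$$
E(|e_i|-\omega)_+^2\le162\,\bar\sigma^2/m. \tag{3}
$$
*Consequently,*
$$
E\,e_i^2\le C\,(N^{-2/3}+1/d_i). \tag{4}
$$

*Proof* For $j\le k$, let $A_{j,k}$ be the largest absolute average of the errors over an index interval containing $[j,k]$. Put $c=\min_{[j,k]}e$, and let $[\alpha,\beta]\supseteq[j,k]$ be the maximal interval on which $e\ge c$.

If $\alpha>1$, then $e_\alpha>e_{\alpha-1}$, so $y_\alpha>y_{\alpha-1}$. If $\beta<N$, then $e_{\beta+1}<e_\beta$, so the Lipschitz constraint at $[\beta,\beta+1]$ is slack. By (2), we have $\zeta_{\alpha-1}\ge0\ge\zeta_\beta$ in all cases. Hence $\sum_{l=\alpha}^\beta(e_l-\varepsilon_l)\le0$. Together with the symmetric argument, this gives
$$
\min_{[j,k]}e\le A_{j,k},\qquad\max_{[j,k]}e\ge-A_{j,k}.
$$
Since $e_l+f(s_l)$ is nondecreasing, the first choice of $\omega$ yields
$$
-A_{i-m+1,i}-\omega\le e_i\le A_{i,i+m-1}+\omega .
$$
Since $\lambda s_l-f(s_l)-e_l$ is nondecreasing, the second choice yields the same bounds with the two intervals exchanged.

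Let $[j,k]$ have $m$ points, and let $S_l$ be the sum of the first $l$ errors on one side of it. Doob's inequality, applied on the ranges $2^\nu m\le m+l<2^{\nu+1}m$, gives
$$
E\max_l\frac{S_l^2}{(m+l)^2}\le\sum_{\nu\ge0}\frac{4\bar\sigma^22^{\nu+1}m}{4^\nu m^2}=\frac{16\bar\sigma^2}m .
$$
Adding the two sides and the middle, we get $\|A_{j,k}\|_2\le9\bar\sigma/\sqrt m$. This proves (3).

By (A1) and (A2), the first choice satisfies $\omega\le C(m/N+\delta_N)$. Taking $m=\min(d_i,\lceil N^{2/3}\rceil)$ proves (4). □

## 3 The Limit Problem

Near a point where $f'=a$, the error can fall with slope at most $a$ and rise with slope at most $b=\lambda-a$. Condition (2) suggests the following continuous problem.

Let $W$ be a standard two-sided Brownian motion, $0<a<\infty$, and $0<b\le\infty$. An *equilibrium* is a pair of functions $(h,z)$ on $\mathbb R$, with $h$ right-continuous, satisfying these conditions.

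- **(E1)** $z(t)=z(0)+\int_0^th(s)\,ds-W(t)$.
- **(E2)** The function $h(t)+at$ is nondecreasing, and is constant on every open interval where $z<0$.
- **(E3)** If $b<\infty$, the function $bt-h(t)$ is nondecreasing, and is constant on every open interval where $z>0$. If $b=\infty$, then $z\le0$.
- **(E4)** The zeros of $z$ are unbounded in both directions.

**Lemma 3.1** *For almost every $W$, there is at most one equilibrium. Its values $|h(0)|$ and $|z(0)|$ are bounded by a function of $W$ with finite moments of all orders.*

*Proof* Put
$$
M(t)=\sup_s\{|W(t+s)-W(t)|-\min(a,b)s^2/2\}.
$$
This process is stationary and has all moments.

Suppose that $z(0)<0$, and let $\alpha<0<\beta$ be the nearest zeros of $z$. By (E1) and (E2), the function $z(s)+W(s)+as^2/2$ is affine on $[\alpha,\beta]$. Its value at $0$ is at least the smaller of its end values, so $z(0)\ge-M(0)$. The case $z(0)>0$ is similar. Thus $|z(t)|\le M(t)$ for every $t$. The moment bound for $h(0)$ follows from (E1) and
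$$
\int_{-1}^0h-a/2\le h(0)\le\int_0^1h+a/2 .
$$

Let $(h,z)$ and $(\tilde h,\tilde z)$ be equilibria, and put $u=z-\tilde z$, so that $u'=h-\tilde h$. At a point where $u>0$, either $z>0$ or $\tilde z<0$. By (E3) or (E2), respectively, $u'$ is nondecreasing near that point. Hence $u^+$ is convex, and by symmetry so is $|u|$.

By Fatou's lemma, $M$ almost surely has finite lower limits at both $\pm\infty$. Since $|u|\le2M$, the function $u$ is constant, and $h=\tilde h$.

Suppose that this constant is $c>0$. Between a zero of $z$ and a zero of $\tilde z$ there is a point where $z=c/2$ and $\tilde z=-c/2$. This is impossible if $b=\infty$. If $b<\infty$, it forces $h$ to have both slope $b$ and slope $-a$ there. The case $c<0$ is symmetric, so $z=\tilde z$. □

We call a process *stationary* from now on if it is a measurable function of $W$ that commutes with the shifts $W\mapsto W(t+\cdot)-W(t)$.

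**Theorem 3.1** *For every $(a,b)$, the equilibrium exists almost surely and is stationary. Write $H_{a,b}=h(0)$, and put $H_{a,b}=0$ if $a=0$ or $b=0$.*

*Assume (A1)–(A3), let $f$ be differentiable at $x\in(0,1)$, and put*
$$
a=f'(x),\qquad \ell=\left(\frac{\sigma^2(x)}{Ng(x)}\right)^{1/3}.
$$
*For $\lambda\ge L$ and every deterministic sequence $x_N=x+o(N^{-1/3})$,*
$$
\ell^{-1}\big(\hat f_\lambda(x_N)-f(x_N)\big)\longrightarrow H_{a,\lambda-a}\quad\text{in distribution}. \tag{5}
$$
*The convergence is joint for finitely many $\lambda$, with the same $W$. The squares of the variables on the left are uniformly integrable.*

*Proof* Suppose first that $0<a<\lambda$, and let $b=\lambda-a$. Put
$$
n=Ng(x)\ell,\qquad i_0=\lceil NG(x)\rceil,\qquad i(t)=i_0+\lceil nt\rceil .
$$
By (A2), locally uniformly in $t$,
$$
(s_{i(t)}-x)/\ell\to t,\qquad (f(s_{i(t)})-f(x))/\ell\to at. \tag{6}
$$
On any compact interval and for large $N$, define
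$$
h_N(t)=\frac{e_{i(t)}}\ell,\qquad y_N(t)=\frac{y_{i(t)}-f(x)}\ell,\qquad W_N(t)=\frac1\ell\int_0^t\varepsilon_{i(s)}\,ds,
$$
$$
z_N(t)=\frac{\zeta_{i_0}}{n\ell}+\int_0^th_N-W_N(t).
$$
Then $z_N(k/n)=\zeta_{i_0+k}/(n\ell)$ for integer $k$. Since $n\ell=\sigma(x)\sqrt n$ and (A3) implies Lindeberg's condition, $W_N$ converges weakly to $W$. By (4),
$$
\limsup_NE\,h_N(t)^2\le C_0, \tag{7}
$$
with $C_0$ independent of $t$.

The function $y_N$ is nondecreasing, so (6) and (7) make its supremum norm on each compact interval tight. The convex functions $Y_N(t)=\int_0^ty_N$ are therefore tight for locally uniform convergence.

If $z_N$ has no zero on $[0,T]$, then (2) and (6) show that $h_N(T)-h_N(0)$ equals $-aT+o(1)$ or, when $b<\infty$, $bT+o(1)$. By (7), the probability of this event has upper limit at most $C/T^2$. Outside this event,
$$
|z_N(0)|\le\int_0^T|h_N|+\sup_{[0,T]}|W_N| .
$$
Thus $z_N(0)$ is tight.

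Take a weakly convergent subsequence of $(W_N,Y_N,z_N(0))$, and make the convergence almost sure by Skorokhod's representation. Let $h(t)+at$ be the right derivative of the convex limit of $Y_N$. Then $h_N\to h$ at the continuity points of $h$, and $z_N$ converges locally uniformly to a function $z$ satisfying (E1).

The monotonicity conditions in (E2) and (E3) pass to the limit by (1) and (6), and $z\le0$ when $b=\infty$. On a compact interval where $z$ has a strict sign, $z_N$ eventually has the same sign. Hence (2) gives the remaining parts of (E2) and (E3).

By (7) and Fatou's lemma, $Eh(t)^2\le C_0$ for almost every $t$. Thus $|h|$ almost surely has finite lower limits at $\pm\infty$. If $z$ had no zero on some half-line, $h$ would be affine with nonzero slope there. This proves (E4).

Every subsequential limit is therefore an equilibrium. Choosing $f(s)=as$ and $\lambda=a+b$ proves existence for all $(a,b)$. By Lemma 3.1, the conditional law of the limit given $W$ is a point mass. The equilibrium is thus a measurable function of $W$, and by uniqueness it commutes with shifts. It follows that the whole sequence converges, jointly for finitely many $\lambda$.

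A stationary process with countably many jumps is almost surely continuous at each fixed time. For fixed $t>0$ and large $N$,
$$
y_N(-t)\le\ell^{-1}\big(\hat f_\lambda(x_N)-f(x)\big)\le y_N(t), \tag{8}
$$
and $f(x_N)-f(x)=o(\ell)$. Letting $N\to\infty$ and then $t\downarrow0$ proves (5).

Now apply (3) with $m=\lceil KN^{2/3}\rceil$, where $K\ge1$. It gives
$$
\limsup_NE(|h_N(\pm1)|-CK)_+^2\le C/K,
$$
with $C$ independent of $K$. Together with (8), this proves uniform integrability.

Finally, suppose that $a=0$ or $a=\lambda$. For the same $m$, one of the two choices in Lemma 2.1 has $\omega=o(N^{-1/3})$. Letting $K\to\infty$ shows that $h_N(t)\to0$ in $L^2$ for every $t$. By (6) and (8), with $t\downarrow0$, the left side of (5) tends to zero in $L^2$. □

When $b=\infty$, the function $z(t)+W(t)+at^2/2$ is a convex minorant of $W(t)+at^2/2$ that is affine between its contact points. It is therefore the greatest convex minorant. We recover the classical fact [6] that $H_{a,\infty}$ has the law of $(4a)^{1/3}\arg\min_t\{W(t)+t^2\}$. The variance of this minimizer is $V=0.263559\ldots$ [8].

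## 4 Risk and Energy in the Limit Problem

Write $H=h(0)$ and $Z=z(0)$ for the equilibrium with parameters $(a,b)$. Put $\psi(u)=bu^++au^-$, with the convention $\infty\cdot0=0$. Define the *risk* and the *energy* by
$$
\rho(a,b)=EH^2,\qquad\mathcal E(a,b)=E\big[\tfrac12H^2+\psi(Z)\big].
$$
Thus $\rho(a,\infty)=(4a)^{2/3}V\approx0.6641\,a^{2/3}$. We set $\rho=0$ when $a=0$ or $b=0$.

A *trial pair* is a stationary pair $(\gamma,\xi)$ that satisfies (E1) in place of $(h,z)$ and has $\gamma(0),\xi(0)\in L^2$. When $b=\infty$, we also require $\xi\le0$.

Let $\eta$ be stationary and right-continuous, with $\eta(0)\in L^2$ and $\eta(t)+at$ nondecreasing. The difference $z-\xi$ is absolutely continuous, with derivative $h-\gamma$. Its supremum norm on $[0,1]$ and the total variation of $\eta$ there are both in $L^2$. Integrate by parts. The boundary terms have equal expectations, so
$$
E\int_{(0,1]}(z-\xi)\,d\eta=-E\big[\eta(0)(H-\gamma(0))\big]. \tag{9}
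$$

**Lemma 4.1** *Every trial pair satisfies*
$$
E\big[\tfrac12\gamma(0)^2+\psi(\xi(0))\big]=\mathcal E(a,b)+\tfrac12E(H-\gamma(0))^2+D, \tag{10}
$$
*where $D=E\int_{(0,1]}\{\psi(\xi)\,dt-\xi\,dh\}\ge0$.*

*Proof* Conditions (E2) and (E3) give $\xi\,dh\le\psi(\xi)\,dt$ and $z\,dh=\psi(z)\,dt$ as measures. Hence $D\ge0$, and (9) with $\eta=h$ gives
$$
E\psi(\xi(0))=D+E\psi(Z)+E[H(H-\gamma(0))].
$$
Add $\frac12E\gamma(0)^2$ and complete the square. □

Thus the equilibrium has the least energy among trial pairs. The next theorem transfers this minimum property to the risk.

**Theorem 4.1** *For $0<a<\infty$ and $0<b\le\infty$,*
$$
\rho(a,b)=\tfrac23\,\mathcal E(a,b). \tag{11}
$$
*If $a\le\tilde a<\infty$ and $b\le\tilde b\le\infty$, then*
$$
\rho(\tilde a,\tilde b)\ge\rho(a,b)+\tfrac13E\big(H_{\tilde a,\tilde b}-H_{a,b}\big)^2. \tag{12}
$$
*The function $\rho$ is homogeneous of degree $2/3$. On $(0,\infty)^2$ it is symmetric and concave.*

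*Proof* For $c>0$, the pair
$$
\big(c^{1/3}h(c^{2/3}t),\ c^{-1/3}z(c^{2/3}t)\big)
$$
is the equilibrium with parameters $(ca,cb)$ for the Brownian motion $c^{-1/3}W(c^{2/3}t)$. Hence both $\rho$ and $\mathcal E$ are homogeneous of degree $2/3$.

Now use the unscaled pair $(h,z)$ as a trial pair for $(ca,cb)$. By (10),
$$
c^{2/3}\mathcal E(a,b)\le\tfrac12\rho(a,b)+c\,E\psi(Z)\qquad(c>0).
$$
Equality holds at $c=1$, so the two sides have equal derivatives there. Thus $E\psi(Z)=\frac23\mathcal E(a,b)$, which gives (11).

To prove (12), use the equilibrium for $(\tilde a,\tilde b)$ as a trial pair for $(a,b)$. The left side of (10) is then at most $\mathcal E(\tilde a,\tilde b)$. Multiply by $2/3$ and apply (11).

For finite $b$, the class of trial pairs does not depend on $(a,b)$. Thus (10) exhibits $\mathcal E$ as a minimum of affine functions, and it is concave. Changing the signs of $h$, $z$ and $W$ exchanges $a$ and $b$. □

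By homogeneity, the ratio
$$
r(q)=\frac{\rho(a,b)}{\rho(a,\infty)},\qquad q=\frac a{a+b},
$$
depends only on $q$. We have $r(0)=1$ and $r(1)=0$. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density.

**Theorem 4.2** *The function $r$ is continuous and strictly decreasing on $[0,1]$. There are absolute constants $c,C>0$ such that, for $0<q<1$,*
$$
c\sqrt q\le1-r(q)\le C\sqrt q, \tag{13}
$$
$$
r(q)\le\frac1{4V}\left(\frac{\varphi(\Phi^{-1}(q))}{2q}\right)^{2/3}. \tag{14}
$$

*Proof* We begin with (14), taking $a=q$ and $b=1-q$. For $\kappa>0$, the variables
$$
U_-(t)=\int_{-\infty}^te^{-\kappa(t-s)}dW(s),\qquad U_+(t)=\int_t^\infty e^{-\kappa(s-t)}dW(s)
$$
are independent and have variance $1/(2\kappa)$. Put
$$
\gamma=\frac\kappa2(U_++U_-),\qquad\xi=\frac{U_+-U_-}2+\frac{\Phi^{-1}(q)}{2\sqrt\kappa}.
$$
Then $d\xi=\gamma\,dt-dW$, so this is a trial pair. With $\varphi_q=\varphi(\Phi^{-1}(q))$, the left side of (10) equals
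$$
\frac\kappa8+\frac{\varphi_q}{2\sqrt\kappa}.
$$
Choose $\kappa=(2\varphi_q)^{2/3}$. By (11), $\rho(q,1-q)\le(2\varphi_q)^{2/3}/4$, which is (14).

For (13), take $a=1$ and $1+b=1/q$. Let $(\tilde h,\tilde z)$ be the equilibrium for $(1,\infty)$, with values $\tilde H,\tilde Z$ at zero. Put $X(t)=W(t)+t^2/2$, and let $Y=X+\tilde z$ be its greatest convex minorant. By (11), it suffices to show that
$$
\Delta=\mathcal E(1,\infty)-\mathcal E(1,b)
$$
has order $\sqrt q$.

We need one Brownian estimate. For real $\nu$ and $0<\epsilon\le1$,
$$
P\big(W(t)+\nu t\ge-\epsilon\text{ on }[0,1]\big)\le\epsilon B(\nu),\qquad B(\nu)=2\nu^++2\max_{0\le u\le1}\varphi(\nu+u). \tag{15}
$$
Indeed, this probability equals $\Phi(\nu+\epsilon)-e^{-2\nu\epsilon}\Phi(\nu-\epsilon)$. It vanishes at $\epsilon=0$, and its derivative in $\epsilon$ is at most $2\varphi(\nu+\epsilon)+2\nu^+$.

*Lower bound for $\Delta$.* Convexity gives $X(t)\ge\tilde Z+\tilde Ht$. Suppose that $|\tilde Z|\le\epsilon$ and $j\le\tilde H<j+1$. Then, for $0\le t\le1$,
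$$
W(t)+(\tfrac12-j)t\ge-\epsilon,\qquad W(-t)+(\tfrac32+j)t\ge-\epsilon .
$$
These two events are independent, so (15) gives
$$
P(|\tilde Z|\le\epsilon)\le\epsilon^2\sum_{j\in\mathbb Z}B(\tfrac12-j)B(\tfrac32+j)\le K\epsilon^2
$$
for an absolute constant $K\ge1$. The series converges because one factor grows linearly and the other has Gaussian decay.

Apply (10) to the trial pair $(\tilde h,\tilde z)$. Since $0\le1+h'\le1/q$ and $E\int_0^1(1+h')=1$,
$$
\Delta\ge D=E\int_0^1|\tilde z|(1+h')\,dt\ge\epsilon\,(1-K\epsilon^2/q).
$$
Taking $\epsilon^2=q/(2K)$ gives $\Delta\ge\sqrt{q/(8K)}$.

*Upper bound for $\Delta$.* We may assume that $q\le1/2$. Let $\eta$ be stationary and Lipschitz, with $-1\le\eta'\le b$ and $\eta(0)\in L^2$. Then $\psi(z)\ge z\eta'$. Applying (9) with $(\gamma,\xi)=(\tilde h,\tilde z)$ gives
$$
\mathcal E(1,b)\ge E\big[\tfrac12H^2-\eta(0)H+\eta(0)\tilde H\big]-E\int_0^1|\tilde z|\eta'\,dt.
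$$
Since $\frac12H^2-\eta(0)H\ge-\frac12\eta(0)^2$, it follows that
$$
\Delta\le E\int_0^1\big\{\tfrac12(\eta-\tilde h)^2+|\tilde z|(1+\eta')\big\}\,dt. \tag{16}
$$

Let $\tau(l)$ be the largest minimizer of $X(t)-lt$. This function is a generalized inverse of $Y'$. Put
$$
\vartheta(l)=(1-q)\tau(l)+ql,
$$
and let $v$ be its generalized inverse. Then $v$ is nondecreasing and $1/q$-Lipschitz, and $\eta(t)=v(t)-t$ is stationary. Moreover, $v(0)$ lies between $0$ and $\tilde H$, so $\eta(0)\in L^2$. We use this $\eta$ in (16).

Define a random measure $\mu$ on the $(t,l)$-plane as follows. It has density $|Y'(t)-l|$ on the region between the graphs of $v$ and $Y'$, and additional mass $|\tilde z(t)|\,dv(t)$ on the graph of $v$. The right side of (16) is $E\mu([0,1)\times\mathbb R)$.

The law of $\mu$ is invariant under diagonal shifts. Summing over unit squares therefore gives
$$
E\mu([0,1)\times\mathbb R)=E\mu(\mathbb R\times[0,1)).
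$$
The $l$-marginal of $\mu$ has density
$$
\int_{\tau(l)}^{\vartheta(l)}(Y'(t)-l)\,dt+|\tilde z(\vartheta(l))|=X(\vartheta(l))-X(\tau(l))-l\,(\vartheta(l)-\tau(l)),
$$
because $|\tilde z|=X-Y$ vanishes at $\tau(l)$. The law of this density does not depend on $l$. With $\tau=\tau(0)$, we obtain
$$
\Delta\le E\big[X((1-q)\tau)-X(\tau)\big]. \tag{17}
$$

For $u\in q\mathbb Z$, let $w=q(2+|u|)$, and let $\Omega_u$ be the oscillation of $X$ on $[u-w,u+w]$. Then $\|\Omega_u\|_6\le C\sqrt q\,(1+|u|)^2$. On the event $F_u=\{u\le\tau<u+q\}$, this interval contains both $\tau$ and $(1-q)\tau$. The difference in (17) is then at most $\Omega_u$.

On $F_u$, the process $X$ also cannot fall by more than $\Omega_u$ when followed outward from either endpoint of the interval. The increments in these two directions are independent of each other and of $\Omega_u$. Hence (15) gives
$$
E[\Omega_u;F_u,\ \Omega_u\le1]\le E\Omega_u^3\;B(w+u+\tfrac12)B(w-u+\tfrac12)\le Ce^{-|u|}E\Omega_u^3,
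$$
where we used $w\le1+|u|/2$. Furthermore,
$$
E[\Omega_u;F_u,\ \Omega_u>1]\le\|\Omega_u\|_6^3\,P(F_u)^{1/2}\le Ce^{-|u|}\|\Omega_u\|_6^3 ,
$$
since $P(|\tau|\ge t)\le P(\inf_{|s|\ge t}X(s)\le0)\le2e^{-t^3/8}$. Summing over $u$ yields
$$
\Delta\le Cq^{3/2}\sum_{u\in q\mathbb Z}(1+|u|)^6e^{-|u|}\le C\sqrt q .
$$
This proves (13).

Finally, $b\mapsto\rho(1,b)$ is concave and nondecreasing on $(0,\infty)$. By (14) it tends to zero as $b\downarrow0$. By (13) it tends to $\rho(1,\infty)$ as $b\to\infty$, without attaining that value. If it were constant on an interval, concavity would make it constant from there on. It is therefore continuous and strictly increasing on $[0,\infty]$. □

The bound (14), rounded upward, has the following values.

| $q$ | 0.1 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|
| Upper bound for $r(q)$ | 0.870 | 0.702 | 0.515 | 0.201 |

## 5 Risk of Isotonic Regression under the Lipschitz Condition

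We can now compare the two estimators. For $L\le\lambda\le\infty$, put
$$
\mathcal R(\lambda)=\int_0^1\sigma(x)^{4/3}g(x)^{1/3}\rho\big(f'(x),\lambda-f'(x)\big)\,dx .
$$
The derivative exists almost everywhere, and no further smoothness is needed.

**Theorem 5.1** *Assume (A1)–(A3), let $f$ be nonconstant, and let $L\le\lambda\le\infty$.*

*(a) At every $x\in(0,1)$ where $f'(x)$ exists and is positive,*
$$
N^{2/3}E\big(\hat f_\lambda(x)-f(x)\big)^2\longrightarrow V\left(\frac{4\sigma^2(x)f'(x)}{g(x)}\right)^{2/3}r\!\left(\frac{f'(x)}\lambda\right).
$$
*This limit is strictly increasing in $\lambda$.*

*(b) We have $N^{2/3}R_N(\lambda)\to\mathcal R(\lambda)$, and $\mathcal R$ is strictly increasing on $[L,\infty]$. In particular, for every finite $\lambda\ge L$,*
$$
\lim_{N\to\infty}\frac{R_N(\lambda)}{R_N(\infty)}<1 .
$$

*(c) If $\lambda<\lambda'\le\infty$, the gain is at least one third of the squared distance between the fits:*
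$$
\mathcal R(\lambda')-\mathcal R(\lambda)\ge\frac13\lim_{N\to\infty}N^{-1/3}\sum_{i=1}^NE\big(y_i^{\lambda'}-y_i^\lambda\big)^2 .
$$

*Proof* Part (a) follows from Theorems 3.1 and 4.2. For (b), write
$$
N^{2/3}R_N(\lambda)=\int_0^1N^{2/3}E\,e_{\lceil NG(x)\rceil}^2\ g(x)\,dx .
$$
Since $s_{\lceil NG(x)\rceil}=x+o(N^{-1/3})$, Theorem 3.1 gives the limit of the integrand almost everywhere. By (4), the integrand is at most a constant plus a nonnegative function whose integral is $O(N^{-1/3}\log N)$. We may therefore pass to the limit under the integral.

A nonconstant nondecreasing Lipschitz function has positive derivative on a set of positive measure. Strict monotonicity of $\mathcal R$ thus follows from Theorem 4.2.

The joint convergence in Theorem 3.1 and the same domination show that the limit in (c) equals
$$
\int_0^1\sigma^{4/3}g^{1/3}E\big(H_{f',\lambda'-f'}-H_{f',\lambda-f'}\big)^2dx .
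$$
Apply (12), which also holds trivially when $f'=0$ or $f'=\lambda$. □

The monotonicity constraint is useful in the same sense. For finite $\lambda$, least squares under $|y_{i+1}-y_i|\le\lambda(s_{i+1}-s_i)$ alone becomes problem (1), with bound $2\lambda$, after adding $\lambda s_i$ to the data. Its local risk constant is therefore $\rho(\lambda+f',\lambda-f')$. By symmetry of $\rho$ and Theorem 4.2, this exceeds $\rho(f',\lambda-f')$ wherever $f'<\lambda$.

### 5.1 Worst-Case Risk

Theorem 5.1 keeps $f$ fixed. The next result compares maximal risks, so the least favorable function may change with $N$.

**Theorem 5.2** *Let $s_i=i/N$, let the errors be independent $N(0,\sigma^2)$, and fix $0<\lambda<\infty$. With suprema over all nondecreasing $\lambda$-Lipschitz functions,*
$$
\limsup_N\ N^{2/3}\sup_fR_N(\lambda)\le(2\pi)^{-1/3}(\lambda\sigma^2)^{2/3},\qquad
\limsup_N\frac{\sup_fR_N(\lambda)}{\sup_fR_N(\infty)}<0.82 .
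$$

*Proof* Let $\nabla$ be the $(N-1)\times N$ first-difference matrix. For $t>0$, put
$$
\gamma=2(I+t\nabla^{\mathsf T}\nabla)^{-1}\varepsilon,\qquad\xi=t\nabla\gamma,
$$
so that $2\varepsilon=\gamma+\nabla^{\mathsf T}\xi$. We have $-a_k\le(\nabla e)_k\le b_k$, where $a_k=f(s_{k+1})-f(s_k)$ and $b_k=\lambda/N-a_k$.

Since the truth is feasible, the projection inequality gives $\|e\|^2\le\langle\varepsilon,e\rangle$. Hence $2\|e\|^2\le\langle\gamma,e\rangle+\langle\xi,\nabla e\rangle$, and
$$
\tfrac32\|e\|^2\le\tfrac12\|\gamma\|^2+\sum_k(b_k\xi_k^++a_k\xi_k^-).
$$
Each $\xi_k$ is centered normal. By the Cauchy–Schwarz inequality, the sum has expectation at most $\lambda\{E\|\xi\|^2/(2\pi N)\}^{1/2}$, whatever $f$ is.

The eigenvalues of $\nabla^{\mathsf T}\nabla$ are $\mu_j=4\sin^2(\pi j/2N)$, $0\le j<N$. For $t$ of order $N^{4/3}$, Riemann sums give
$$
E\|\gamma\|^2=\sum_j\frac{4\sigma^2}{(1+t\mu_j)^2}\sim\frac{\sigma^2N}{\sqrt t},\qquad
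E\|\xi\|^2=\sum_j\frac{4\sigma^2t^2\mu_j}{(1+t\mu_j)^2}\sim\sigma^2N\sqrt t .
$$
Choosing $t^{3/4}=\sqrt{2\pi}\,\sigma N/\lambda$ proves the first assertion.

For $f(s)=\lambda s$, Theorem 5.1 gives $N^{2/3}R_N(\infty)\to4^{2/3}V(\lambda\sigma^2)^{2/3}$. The second assertion follows from $(2\pi)^{-1/3}<0.542$ and $4^{2/3}V>0.664$. □

### 5.2 LPAV Algorithm with an Unknown Lipschitz Constant

By Theorem 5.1, the best valid bound is $\lambda=L$, which is usually unknown. A standard hold-out procedure does asymptotically at least as well.

- **Step 1.** Let $k\ge2$ be the smallest power of two with $k\ge\log N$. Put $\Lambda=\{j/k:1\le j\le k^2\}$.
- **Step 2.** Set aside the index set $J$ consisting of $1,1+k,1+2k,\dots$, up to $N$, together with $N$ itself.
- **Step 3.** For each $\lambda\in\Lambda$, run LPAV on the remaining data to obtain $\hat f_\lambda$.
- **Step 4.** Return the fit $\hat f$ that minimizes $\sum_{i\in J}(p_i-\hat f_\lambda(s_i))^2$.

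**Theorem 5.3** *Under (A1)–(A3), for every nonconstant $f$,*
$$
\limsup_N\ N^{2/3}\,\frac1N\sum_{i=1}^NE\big(\hat f(s_i)-f(s_i)\big)^2\le\mathcal R(L)<\mathcal R(\infty).
$$

*Proof* Put $\langle u,v\rangle_J=(k/N)\sum_{i\in J}u_iv_i$. Let $u^\lambda$ and $\hat u$ be the error vectors of $\hat f_\lambda$ and $\hat f$ at all the design points. For each $i$, let $i_-\le i\le i_+$ be the nearest indices in $J$.

Fix a dyadic rational $\lambda>L$. It belongs to $\Lambda$ for all large $N$. The retained sample has size $N(1-o(1))$ and satisfies (A2) and (A3). By monotone interpolation, (4) also holds for $u_i^\lambda$ with $i\in J$.

Every index of $J$, except possibly the last two, equals $i_-$ for exactly $k$ values of $i$. Also $s_{i_-}-s_i=o(N^{-1/3})$ uniformly in $i$, and
$$
\frac kN\sum_{i\in J}\frac1{d_i}=O\Big(\frac{\log N}N\Big).
$$
The argument for Theorem 5.1(b) therefore gives $N^{2/3}E\|u^\lambda\|_J^2\to\mathcal R(\lambda)$.

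With the convention $0/0=0$, let
$$
\Gamma=\max_{\lambda'\in\Lambda}\frac{|\langle\varepsilon,u^{\lambda'}-u^\lambda\rangle_J|}{\|u^{\lambda'}-u^\lambda\|_J}.
$$
Conditioning on the retained data gives $E\Gamma^2\le|\Lambda|\bar\sigma^2k/N=o(N^{-2/3})$. Step 4 implies
$$
\|\hat u\|_J^2-\|u^\lambda\|_J^2\le2\langle\varepsilon,\hat u-u^\lambda\rangle_J\le2\Gamma\big(\|\hat u\|_J+\|u^\lambda\|_J\big),
$$
so $\|\hat u\|_J\le\|u^\lambda\|_J+2\Gamma$.

Since $\hat f$ is nondecreasing, there is a deterministic $\omega=o(N^{-1/3})$ such that
$$
\hat u_i^+\le\hat u_{i_+}^++\omega,\qquad\hat u_i^-\le\hat u_{i_-}^-+\omega\qquad(1\le i\le N).
$$
Each index of $J$ occurs at most $k$ times in either role. Consequently,
$$
\Big(\frac1N\sum_i\hat u_i^2\Big)^{1/2}\le\|u^\lambda\|_J+2\Gamma+\sqrt2\,\omega .
$$
The upper limit in the theorem is therefore at most $\mathcal R(\lambda)$. Let $\lambda\downarrow L$, using the continuity of $r$ and dominated convergence. □

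### 5.3 A Small Sample in Which PAV Is Better

The formulation in [2] allows weights $w_i$. In that generality, the comparison cannot hold for all samples.

Take five independent normal observations with means $(0,0,0,A,A)$, weights $(M,1,1,1,M)$, and variances $1/w_i$. Measure the loss by $\sum_iw_ie_i^2$. We first compare weighted PAV with the fit that obeys the additional valid constraint $y_2=y_3$.

For both fits, $y_1$ is a minimum of weighted prefix averages and $y_5$ is a maximum of weighted suffix averages. For fixed $A>0$, it follows that $\sqrt M(e_i-\varepsilon_i)\to0$ in $L^2$ as $M\to\infty$, for $i=1,5$. The endpoints thus contribute $2+o(1)$ to either risk. The middle values converge in $L^2$ to the corresponding three-point fit, truncated to $[0,A]$.

Now let $A\downarrow0$. The middle risk divided by $A^2$ tends to the expected number of signs that differ from $(-,-,+)$ in the three-point fit to pure noise. Let $S_1,S_2,S_3$ be the partial sums of that noise. For PAV, this expectation is
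$$
2P(S_1,S_2,S_3>0)+\tfrac12=2\cdot\tfrac5{16}+\tfrac12=\tfrac98 .
$$
With the additional constraint, it is
$$
2P(S_2>0,\ S_3>0)+P(S_3-S_2<0,\ S_3<0)=1+\frac{\arcsin\sqrt{2/3}}{2\pi}>\frac98 .
$$
Hence, for some small $A$ and large $M$, the constrained fit has strictly larger risk.

Finally, choose a finite $\lambda$ and design points for which $\lambda(s_3-s_2)$ is small and the other three increment bounds are large. The projection depends continuously on these bounds, and its loss is at most $\sum_iw_i\varepsilon_i^2$. By dominated convergence, LPAV with this valid bound has strictly larger risk than PAV.

## 6 Concluding Remarks

Under (A1)–(A3), and for every nonconstant regression function, each valid Lipschitz bound strictly improves the asymptotic risk of isotonic regression, and a tighter valid bound improves it further. The reason is identity (11): in the limit, the risk is a fixed multiple of an energy that can only fall when the slope bounds are tightened. The result covers binary labels with probabilities strictly between zero and one, and so supports the use of LPAV for converting scores into probabilities, as suggested in [2].

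Our comparison concerns squared error. We do not know whether the limiting absolute error of LPAV is stochastically smaller than that of PAV. We also do not know whether LPAV has risk at most that of PAV at every sample size when the points are equally spaced, the weights are equal, and the errors are Gaussian.
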